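# The Price of Derandomizing Class-Specific Conformal Prediction with Diluted Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Under *diluted bandit feedback*, a learner displays a set of labels and is told only whether the true label was in it. A recent method obtains class-specific coverage from this bit by randomizing every label in every round. We determine what this randomness is worth, for arbitrary learners. A learner must cover each of $K$ classes at level $1-\alpha$, up to $o(T)$ misses, on every stream of length $T$. It is judged by its long-run set size on an i.i.d. stream with positive conditional class probabilities.

For deterministic learners there is a sharp threshold in an explicit quantity $\Phi$. If $\Phi>1$, they must display all $K$ labels in almost every round. If $\Phi<1$, their best size is the value of a linear program. With $K=100$, $\alpha=0.1$ and uniformly spread errors, an accuracy of 99.9% permits singletons, while 99.8% forces all 100 labels.

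Now allow $N$ equally likely seeds and failure probability $\delta$, and assume the oracle thresholds are unique. Against streams fixed in advance, the best long-run size exceeds the oracle's by $(\kappa+o(1))\ln N/(N\ln\frac1{1-\delta})$ as $N\to\infty$, with $\kappa$ explicit. If the stream may react to earlier sets and $\kappa>0$, the oracle size is attainable exactly when the number of random bits is $\omega(\log T)$. The matching learners do not know the distribution, but they are not computationally efficient.

## 1 Introduction

A support assistant answers a query under three candidate intents, and its log records that the issue was resolved. Later, an auditor asks whether each intent was served at least 90% of the time. The log cannot credit that success to any one intent, and each recorded failure may belong to any intent that was left out. A system that promises coverage for every class must keep its promise despite this ambiguity.

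Two lines of work give online coverage without distributional assumptions. Adaptive Conformal Inference (Gibbs & Candès, 2021) is deterministic, and its marginal guarantee holds on every stream with no failure probability. Gollapudi et al. (2026) keep this guarantee under bandit feedback while also obtaining efficient sets on i.i.d. data. The second line targets each class separately. Its closest representative, DCCP (Anonymous, 2026), works from the set-level bit alone. It uses $KT$ Bernoulli draws, and its guarantee holds with probability $1-\delta$.

The DCCP paper motivates these draws by proving that one deterministic set yields no unbiased estimate of the label. That result concerns one round and one kind of estimator. It leaves open whether another method could cover every class deterministically, and how much randomness is needed if not. We answer both questions for distributions with positive conditional class probabilities.

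i) **A threshold for deterministic learners**: outside the boundary case $\Phi=1$, we find the exact long-run set size of learners whose guarantee never fails. It can be $K$ when the oracle needs less than one label.

ii) **The value of a seed**: for streams fixed in advance and unique oracle thresholds, we find the excess size with $N$ seeds, including its leading constant as $N\to\infty$. The excess decays exponentially in the number of bits, and that number need not grow with $T$.

iii) **A threshold for adaptive streams**: if in addition $\kappa>0$, then $\omega(\log T)$ bits are necessary and sufficient to reach the oracle size against streams that react to past sets.

Section 2 reviews related work. Section 3 gives the protocol and the learner, Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

## 2 Preliminary

### 2.1 Class-specific Conformal Prediction

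Let $\mathcal X$ be a standard Borel space, $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$, and $\alpha\in(0,1)$. For a distribution $P$ of $(X,Y)$, write $p_k(x)=\mathbb P(Y=k\mid X=x)$ and $\pi_k=\mathbb P(Y=k)$. We call $P$ **positive** if $p_k(X)>0$ almost surely for every $k$.

A *rule* draws a set $C\subseteq\mathcal Y$ from a distribution that depends on $X$ alone. Its class-$k$ deficit and the oracle size are
$$d_k=\mathbb P(Y=k,\,k\notin C)-\alpha\pi_k,\qquad \mathrm{OPT}(P)=\min\{\mathbb E|C|: d_k\le0\text{ for all }k\}.$$

Let $\theta_k\in(0,1]$ be the lower $\alpha$-quantile of $p_k(X)$ given $Y=k$. The oracle displays $C^\star(x)=\{k:p_k(x)\ge\theta_k\}$, with randomization at ties (Sadinle et al., 2019). We call $P$ **regular** if it is positive and each of these $\alpha$-quantiles is unique. For a given $P$, uniqueness fails for at most countably many $\alpha$.

### 2.2 Limited Feedback and Limited Randomness

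Diluted feedback was introduced by Batra & Manwani (2021). Wang & Qiao (2024) obtain class-specific coverage by probing one label separately from the displayed set. DCCP removes the probe. Its Theorem 1 bounds each class's coverage error by $O(\sqrt T)$ misses with high probability, provided the thresholds stay bounded. Gui et al. (2026) and Liu (2026) study the efficiency cost of enforcing long-run coverage constraints. Our obstruction comes from the hidden class identity, and it survives any $o(T)$ slack.

**Table 1:** Guarantees from the set-level bit. Our rows require the assumptions of the stated theorems.

| Work | Coverage | Failure probability | Randomness | Long-run size |
|---|---|---|---|---|
| Gollapudi et al. (2026) | Marginal | $0$ | None | Best mixture of given rules |
| DCCP | Class-specific | $\delta$ | $KT$ draws | Relative to a clipped benchmark |
| Theorem 1 | Class-specific | $0$ | None, or any amount | Exact; $K$ if $\Phi>1$ |
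| Theorem 2 | Class-specific, fixed streams | $\delta$ | $N$ seeds | $\mathrm{OPT}+O(\ln N/N)$, sharp constant |
| Theorem 3 | Class-specific, adaptive streams | $\delta$ | $b_T$ bits | $\mathrm{OPT}$ iff $b_T/\log T\to\infty$ |

Several of our tools have precedents:

- Maximizing over all labelings consistent with the observations is the method of partial identification (Manski, 2003).
- Falling back on the full set is a boundary action in the sense of Gollapudi et al. (2026).
- Finding many seeds that overlook the same rounds adapts the lower-bound argument for dispersers (Radhakrishnan & Ta-Shma, 2000).
- Predicting an opponent who has few random bits is familiar from repeated games (Neyman & Okada, 2000).

Filmus et al. (2024) compare deterministic and randomized learners, and fixed and adaptive streams, for mistake bounds in bandit classification.

## 3 Method

### 3.1 The Protocol

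The horizon $T$ is known. In round $t$ the learner sees $x_t$, displays $C_t\subseteq\mathcal Y$, and receives $R_t=\mathbb 1\{y_t\in C_t\}$. For each $T$, a *learner* consists of $N_T$ deterministic measurable strategies, called *seeds*, and it runs one chosen uniformly at random. Thus $b$ random bits give $2^b$ seeds. The realized deficit of class $k$ is
$$D_k=\sum_{t=1}^T\mathbb 1\{y_t=k\}\big(\mathbb 1\{k\notin C_t\}-\alpha\big).$$
A class that occurs $T_k>0$ times has coverage $1-\alpha-D_k/T_k$.

**Validity.** Let $\delta\in[0,1)$. A learner is *$\delta$-valid* if, for some $B_T=o(T)$, every fixed stream of length $T$ satisfies $\mathbb P(\max_kD_k>B_T)\le\delta$. It is *adaptively $\delta$-valid* if this also holds when $(x_t,y_t)$ may depend on $C_1,\dots,C_{t-1}$. A deterministic $\delta$-valid learner is automatically $0$-valid.

**Efficiency.** A learner *attains size $s$ on $P$* if, on an i.i.d. stream from $P$, for every $\varepsilon>0$,
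$$\mathbb P\Big(\tfrac1T\textstyle\sum_t|C_t|\le s+\varepsilon\ \text{ and }\ \max_kD_k\le\varepsilon T\Big)\to1 .$$
The second condition prevents a learner from spending its failure probability to shrink its sets on $P$ itself. Our lower bounds allow the learner to know $P$.

### 3.2 Joint Rules and Their Risk

Fix the number of seeds $N$ and put $r=\lfloor\delta N\rfloor+1$. Validity means that no stream makes $r$ seeds fail.

Let $\mathcal Z=(2^{\mathcal Y})^N$. A *joint rule* draws a tuple $Z\in\mathcal Z$, one set per seed, from a distribution that depends on $X$ alone. Its *law* $\mu$ is the distribution of $(Z,Y)$. For $\nu\in\mathbb R^{\mathcal Z\times\mathcal Y}$, define
$$s_i(\nu)=\sum_{z,y}\nu(z,y)|z_i|,\qquad d_{ik}(\nu)=\sum_z\nu(z,k)\big(\mathbb 1\{k\notin z_i\}-\alpha\big).$$
Seed $i$ can observe only its *view*
$$O_i\nu=\Big(\sum_{y\in z_i}\nu(z,y),\ \sum_{y\notin z_i}\nu(z,y)\Big)_{z\in\mathcal Z}.$$
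The risk of $\mu$ is the largest deficit that can be hidden from $r$ seeds at once:
$$\mathrm{Risk}_\eta(\mu)=\max\big\{d_{ik}(\nu):\ |I|=r,\ i\in I,\ k\in\mathcal Y,\ \|O_j(\nu-\mu)\|_1\le\eta\ \text{ for all }j\in I\big\}.$$
Here $I$ ranges over sets of seeds, $\nu$ ranges over probability vectors, and $\max\emptyset=-\infty$.

### 3.3 Estimation and Auditing

Cycling over time can replace the randomness of a joint rule. A *plan* of period $L$ is a map $F:\mathcal X\times\{1,\dots,L\}\to\mathcal Z$. Its law $\mu_F$ is that of $(F(X,U),Y)$, with $U$ uniform and independent of $(X,Y)$.

Fix a countable algebra that generates the Borel sets of $\mathcal X$. List all plans for which the level sets of each $F(\cdot,u)$ lie in this algebra. The list does not depend on $P$.

**Algorithm 1: Estimate, select, audit** (as run by seed $i$)

*Input:* $\alpha,\delta,N$, and integers $n=n_T\to\infty$ with $n=o(T)$. Put $\eta=n^{-1/4}$. The *candidates* are those of the first $n$ listed plans whose period is at most $\sqrt n$.

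1. For each $k$, display $\{k\}$ for a block of $n$ rounds. For each candidate $F$, compute
$$\hat\mu_F(z,k)=\frac1{nL}\sum_{t\in\text{block }k}\ \sum_{u=1}^LR_t\,\mathbb 1\{F(x_t,u)=z\}.$$
2. Among candidates with $\mathrm{Risk}_\eta(\hat\mu_F)\le0$, select the first that minimizes $\max_js_j(\hat\mu_F)$. If there is none, display $\mathcal Y$ from now on.
3. In the $m$-th remaining round, compute $z=F(x_t,1+(m\bmod L))$ and display $z_i$.
4. Let $\nu_m$ be the empirical law of $(z,y)$ over the first $m$ remaining rounds. Seed $i$ knows $O_i\nu_m$. If $m\ge n$ and $\|O_i(\nu_m-\hat\mu_F)\|_1>\eta$, raise an *alarm* and display $\mathcal Y$ in all later rounds.

## 4 Theoretical Analysis

### 4.1 Impossibility for Deterministic Learners

A deterministic learner must be valid for every labeling consistent with its feedback. A miss therefore counts against every omitted class, while a hit earns credit only on a singleton. The worst-case contribution of one round to $D_k$ is
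$$\ell_k(C,R)=(1-\alpha)\,\mathbb 1\{R=0,\ k\notin C\}-\alpha\,\mathbb 1\{R=1,\ C=\{k\}\}.$$
This leads to a linear program over rules:
$$\mathrm{LP}(P)=\inf\big\{\mathbb E|C|:\ \mathbb E\,\ell_k(C,\mathbb 1\{Y\in C\})\le0\text{ for all }k\big\}.$$
With $p_k^{\max}=\operatorname{ess\,sup}p_k(X)$, define
$$\varphi(p)=\frac{(1-\alpha)(1-p)}{(1-\alpha)(1-p)+\alpha p},\qquad \Phi=\sum_{k=1}^K\varphi(p_k^{\max}).$$

**Theorem 1** (Coverage without failure). *Let $P$ be positive. No $0$-valid learner, with any number of seeds, attains a size below $\mathrm{LP}(P)$. Moreover:*

*(i) If $\Phi>1$, then $\mathrm{LP}(P)=K$.*

*(ii) If $\Phi<1$, then $\mathrm{LP}(P)<K$, and Algorithm 1 with $N=1$ attains it.*

For a concrete case, let $0<e<1-1/K$ and define $P_e$ as follows. The input $X$ is uniform on $\mathcal Y$. The label equals $X$ with probability $1-e$ and is otherwise uniform on the other labels. For $e\le\alpha$, the rule $C=\{X\}$ shows that $\mathrm{OPT}(P_e)\le1$.

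**Corollary 1** (One label or all labels). *Let $\Delta=(K-1)(1-\alpha)e-\alpha(1-e)$. If $\Delta<0$, a deterministic $0$-valid learner attains size $1$ on $P_e$. If $\Delta>0$, every deterministic strategy with $\max_kD_k\le B$ on all streams of length $T$ satisfies, on $P_e$,*
$$\frac1T\sum_{t=1}^T\mathbb E|C_t|\ \ge\ K-(K-1)\sqrt{\frac{KB}{\Delta T}} .$$

**Consequence.** The critical error rate is $\alpha/(\alpha+(K-1)(1-\alpha))$, about $0.112\%$ for $K=100$ and $\alpha=0.1$. Above it, the failure probability in DCCP's coverage theorem can be removed only by making the sets trivial, whatever the algorithm. Estimation is not the difficulty, since step 1 of Algorithm 1 estimates class-specific quantities deterministically on i.i.d. data. The difficulty is to certify coverage on the stream actually seen.

### 4.2 Coverage Guarantee

The next result supplies the upper bounds in Theorems 1 and 2.

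**Proposition 1.** *Fix $N$ and $\delta\in[0,1)$. On every fixed stream, fewer than $r$ seeds of Algorithm 1 have $\max_kD_k>(K+1)n$, so the algorithm is $\delta$-valid. For every $P$ and every joint rule whose law satisfies $\mathrm{Risk}_0(\mu)<0$, it attains size $\max_is_i(\mu)$ on $P$.*

The sequence $n_T$ may diverge arbitrarily slowly, whereas the lower bounds allow any $o(T)$ slack.

### 4.3 Prediction Set Size with $N$ Seeds

Call $C^\star(x)$ and its complement the two *sides* at $x$. A set *flips* label $k$ if it disagrees with $C^\star(x)$ about $k$. By Lemma 1, the cost of this flip is $g_k(x)=|1-p_k(x)/\theta_k|$. Put $h_x(\emptyset)=0$ and
$$h_x(S)=\min\Big\{\tfrac12\sum_{k\in S}g_k(x),\ \sum_{k\in S}g_k(x)-\max_{k\in S}g_k(x)\Big\},$$
$$\kappa(P)=\mathbb E\big[h_X(C^\star(X))+h_X(\mathcal Y\setminus C^\star(X))\big].$$
Let $V_{N,\delta}(P)$ be the infimum of the sizes attained on $P$ by $\delta$-valid learners with $N$ seeds at every horizon.

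**Theorem 2** (The value of a seed). *Let $P$ be regular and $\delta\in(0,1)$. As $N\to\infty$,*
$$V_{N,\delta}(P)=\mathrm{OPT}(P)+\big(\kappa(P)+o(1)\big)\,\frac{\ln N}{N\ln\frac1{1-\delta}} .$$
*Algorithm 1 attains a size with this expansion.*

Proposition 1 of the DCCP paper observes that two labels on the same side of a set produce the same bit. The constant $\kappa$ measures the least cost of separating all such pairs (Lemma 2). For $P_e$ with $K\ge3$ and $e<\alpha$,
$$\mathrm{OPT}=\frac{1-\alpha}{1-e},\qquad \kappa=\frac12\Big(K-1-\frac e{1-e}\Big).$$
For fixed $P$ and $\delta$, tossing $b$ coins once for the whole stream leaves an excess size of $O(b2^{-b})$.

### 4.4 Adaptive Streams

A stream that watches the displayed sets can learn a short seed.

**Theorem 3** (Adaptive streams). *Let $\delta\in(0,1)$.*

*(i) Let $P$ be regular with $\kappa(P)>0$. There is an adaptively $\delta$-valid learner with $b_T$ random bits that attains $\mathrm{OPT}(P)$ if and only if $b_T/\log T\to\infty$. The learner can be chosen independently of $P$.*

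*(ii) If $\delta<1/K$ and $N_T=o(T)$, no adaptively $\delta$-valid learner attains a size below $\mathrm{LP}(P)$, for any $P$.*

For example, take $P_e$ with $K=100$, $\alpha=0.1$, $e=0.01$, and let $\delta<0.01$. With $0.99\log_2T$ bits the best size is $100$. With $\omega(\log T)$ bits it is $10/11$.

## 5 Conclusion

Under diluted feedback, class-specific coverage that never fails can require the whole label set, even when the label is almost perfectly predictable. For regular distributions and fixed streams, a constant number of random bits recovers almost all of this loss. Against adaptive streams, reaching the oracle takes $\omega(\log T)$ bits when $\kappa>0$.

The results have limits. Our coverage guarantee is one-sided, which strengthens the lower bounds but lets our learners over-cover. Except for the bound in Corollary 1, the size results are asymptotic, and Theorem 2 takes $T\to\infty$ before $N\to\infty$. Algorithm 1 is not computationally efficient. At $\Phi=1$ we prove only the lower bound of Theorem 1.

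## A Additional Results

The first two lemmas are standard: the Neyman–Pearson identity, and the fractional vertex cover of a clique. The third is the basis of the lower bounds.

**Lemma 1** (Size decomposition). *Let $P$ be positive and $\psi(x)=\sum_k[\min\{1,p_k(x)/\theta_k\}-\alpha p_k(x)/\theta_k]$. For every $x$ and $C$,*
$$|C|+\sum_k\frac{p_k(x)}{\theta_k}\big(\mathbb 1\{k\notin C\}-\alpha\big)=\psi(x)+\sum_{k\in C\triangle C^\star(x)}g_k(x).\tag{1}$$
*Moreover $\mathbb E\psi(X)=\mathrm{OPT}(P)$, so every rule satisfies*
$$\mathbb E|C|-\mathrm{OPT}(P)=\mathbb E\sum_{k\in C\triangle C^\star(X)}g_k(X)-\sum_k\frac{d_k}{\theta_k}.\tag{2}$$

**Lemma 2** (Separation cost). *The value $h_x(S)$ is the minimum of $\sum_{k\in S}g_k(x)w_k$ over $w\ge0$ with $w_j+w_k\ge1$ for all distinct $j,k\in S$. Some minimizer lies in $\{0,\frac12,1\}^S$.*

A relabeling $\sigma:\mathcal Z\times\mathcal Y\to\mathcal Y$ is *invisible to $I$* if $\sigma(z,y)\in z_i\iff y\in z_i$ for all $z$, $y$ and $i\in I$. Write $\mu^\sigma$ for the law of $(Z,\sigma(Z,Y))$.

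**Lemma 3** (From learners to joint rules). *Suppose a $\delta$-valid learner with a fixed number $N$ of seeds attains $s$ on $P$. Then there is a joint rule whose law $\mu$ satisfies:*

*(a) $s_i(\mu)\le s$ and $d_{ik}(\mu)\le0$ for all $i,k$;*

*(b) if $|I|=r$ and $\sigma$ is invisible to $I$, then some $i\in I$ has $\max_kd_{ik}(\mu^\sigma)\le0$.*

## B Proofs

### B.1 The Lemmas

*Proof of Lemma 1.* For each $k$, checking the four cases gives
$$\mathbb 1\{k\in C\}+\frac{p_k}{\theta_k}\mathbb 1\{k\notin C\}=\min\Big\{1,\frac{p_k}{\theta_k}\Big\}+g_k\mathbb 1\{k\in C\triangle C^\star\}.$$
Summing over $k$ gives (1). Taking expectations, every rule with all $d_k\le0$ has $\mathbb E|C|\ge\mathbb E\psi$. The rule that thresholds at $\theta_k$ and randomizes ties to make $d_k=0$ flips only labels with $g_k=0$. It therefore attains equality. □

*Proof of Lemma 2.* The case $|S|\le1$ is immediate. Otherwise, let $w_j$ be the smallest weight and $u=\min\{w_j,\frac12\}$. All other weights are at least $1-u$, so the cost is at least $ug_j+(1-u)\sum_{k\in S\setminus\{j\}}g_k$. This is linear in $u\in[0,\frac12]$ and is at least $h_x(S)$ at both endpoints. The two terms defining $h_x(S)$ are attained by $w\equiv\frac12$, and by weight $0$ on a costliest label with weight $1$ elsewhere. □

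*Proof of Lemma 3.* Run all $N$ seeds on one i.i.d. stream, and let $Z_t$ be their tuple of sets. Write $p(x)=(p_k(x))_k$. For continuous $f$ and $f_0$, in probability,
$$\frac1T\sum_tf(p(X_t),Z_t)\big(\mathbb 1\{Y_t=k\}-p_k(X_t)\big)\to0,\qquad\frac1T\sum_tf_0(p(X_t))\to\mathbb Ef_0(p(X)).$$
The first limit holds because the summands are bounded martingale differences. Since each seed has probability $1/N$, the size and deficit conditions of Section 3.1 hold for all seeds simultaneously with probability tending to one.

Take countable dense families of $f$ and $f_0$ and diagonalize. This gives horizons tending to infinity, with one realized stream for each, along which all these limits and conditions hold. By compactness, we may also assume that the empirical laws of $(p(x_t),z_t,y_t)$ converge weakly.

Under the limit law of $(p,Z,Y)$, the vector $p$ is distributed as $p(X)$, and $\mathbb P(Y=k\mid p,Z)=p_k$. Drawing $Z$ from its conditional law given $p=p(X)$ is thus a joint rule with the same law $\mu$ of $(Z,Y)$. Passing to the limit gives (a).

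For (b), replace each $y_t$ in the realized streams by $\sigma(z_t,y_t)$. These are again fixed streams. By induction on $t$, every seed $i\in I$ receives the same bits and displays the same sets as before. Its normalized deficit $D_k/T$ therefore tends to $d_{ik}(\mu^\sigma)$. If (b) were false, all $r$ seeds would eventually exceed $B_T=o(T)$ on the same stream, contradicting validity. □

### B.2 Coverage Guarantee

*Proof of Proposition 1.*

**Validity.** Steps 1 and 2 do not use the seed, so on a fixed stream all seeds share $F$ and the sequence $\nu_m$. Each round adds at most $1$ to $D_k$, and a round displaying $\mathcal Y$ adds at most $0$. This settles the case in which no plan is selected.

Otherwise, let $m_i$ be the round of step 3 in which seed $i$ raises its alarm, or the last round if it never does. Given any set $I$ of $r$ seeds, choose $i\in I$ with the least $m_i$, and put $m=m_i-1$.

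- If $m<n$, seed $i$ has $D_k\le Kn+n$ for all $k$.
- If $m\ge n$, every seed in $I$ passed the audit at $m$. Hence $d_{ik}(\nu_m)\le\mathrm{Risk}_\eta(\hat\mu_F)\le0$, and seed $i$ has $D_k\le Kn+1$ for all $k$.

So no $r$ seeds all fail.

**Concentration.** Let the stream be i.i.d. Each coordinate of $\hat\mu_F$ averages $n$ independent $[0,1]$ variables whose mean is the corresponding coordinate of $\mu_F$. By Hoeffding's inequality, $\|\hat\mu_F-\mu_F\|_1\le\eta/3$ for all candidates, except with probability $O(ne^{-c\sqrt n})$. Here $c>0$ depends only on $K$ and $N$.

Condition on step 1. For the selected plan, $m\ge n$ and large $n$, we have $\|\mathbb E\nu_m-\mu_F\|_1\le2L/m\le\eta/3$. Hoeffding's inequality also gives $\|\nu_m-\mathbb E\nu_m\|_1\le\eta/3$ for all $m\ge n$, except with probability $O(\sum_{m\ge n}e^{-cm/\sqrt n})=o(1)$. Thus, with probability tending to one, any selected plan satisfies
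$$\|\nu_m-\hat\mu_F\|_1\le\eta\quad\text{for all }m\ge n.\tag{3}$$
Each $O_i$ is an $\ell_1$ contraction. So under (3) no seed raises an alarm, and every seed has $D_k\le Kn$.

**Size.** By compactness, $\mathrm{Risk}_\eta(\mu)\downarrow\mathrm{Risk}_0(\mu)$ as $\eta\downarrow0$. Take any $\varepsilon>0$ with $\mathrm{Risk}_{2\varepsilon}(\mu)<0$.

Some listed plan $F'$ has $\|\mu_{F'}-\mu\|_1\le\varepsilon$. To obtain it, round the joint rule's probabilities to multiples of $1/L$, and then approximate the finitely many resulting level sets in measure by sets of the algebra.

For large $T$, the plan $F'$ is a candidate. On the events above,
$$\mathrm{Risk}_\eta(\hat\mu_{F'})\le\mathrm{Risk}_{4\eta/3+\varepsilon}(\mu)<0.$$
So a plan is selected, and its estimated size is at most that of $F'$. By (3), every seed has average size at most $\max_is_i(\mu)+K(\varepsilon+2\eta)+Kn/T$. Since $\varepsilon$ can be arbitrarily small, the claim follows. □

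### B.3 Deterministic Learners

For every $C$ and $y$,
$$\mathbb 1\{y=k\}\big(\mathbb 1\{k\notin C\}-\alpha\big)\le\ell_k(C,\mathbb 1\{y\in C\}).\tag{4}$$
Define
$$\sigma_k(C,y)=\begin{cases}k&\text{if }y\notin C\text{ and }k\notin C,\\ \min(C\setminus\{k\})&\text{if }y=k\in C\text{ and }|C|\ge2,\\ y&\text{otherwise.}\end{cases}$$
Replacing $y$ by $\sigma_k(C,y)$ preserves the bit and turns (4) into an equality.

*Proof of Theorem 1.*

**Lower bound.** Suppose a $0$-valid learner attains $s$. Each of its seeds obeys the deficit bound on every stream. Choose $\varepsilon_T\to0$ so slowly that the efficiency event still has probability tending to one. For each $T$, keep a seed that maximizes this probability. The result is a deterministic $0$-valid learner that attains $s$.

Apply Lemma 3 with $N=r=1$ and each $\sigma_k$ in turn. The resulting rule has $\mathbb E|C|\le s$ and $\mathbb E\ell_k\le0$ for all $k$. Hence $s\ge\mathrm{LP}(P)$.

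**Part (i).** Put $w_k=\varphi(p_k^{\max})/\Phi$, so that $\sum_kw_k=1$, and let $a(p)=(1-\alpha)(1-p)+\alpha p$. If $C$ is not a singleton, then $\sum_jw_j\ell_j\ge0$. If $C=\{k\}$, the conditional mean of $\sum_jw_j\ell_j$ given $X$ and $C$ is
$$(1-\alpha)(1-p_k)(1-w_k)-\alpha p_kw_k=a(p_k)\big(\varphi(p_k)-w_k\big).$$
This is almost surely strictly positive. Indeed, $\varphi$ is decreasing, so $w_k\le\varphi(p_k)/\Phi$, and $\varphi(p_k)>0$ because positivity gives $p_k<1$.

A feasible rule therefore displays singletons with probability zero. Its $k$-th constraint then gives $\mathbb P(Y\notin C,\,k\notin C)=0$, and so $\mathbb E[p_k(X)\mathbb 1\{k\notin C\}]=0$. By positivity, $C=\mathcal Y$ almost surely.

**Part (ii).** Let $E_k=\{x:p_k(x)>p_k^{\max}-\varepsilon\}$ and $q_k=\mathbb E[p_k(X)\mid X\in E_k]$. For small $\varepsilon>0$, we have $\sum_k\varphi(q_k)<1$. Display $\{k\}$ with probability
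$$\frac{\tau\,\mathbb 1\{x\in E_k\}}{\mathbb P(X\in E_k)\,a(q_k)},$$
and otherwise display $\mathcal Y$. For small $\tau>0$ this defines a rule, and
$$\mathbb E\ell_k=\tau\sum_{j\ne k}\varphi(q_j)-\tau\big(1-\varphi(q_k)\big)=\tau\Big(\sum_j\varphi(q_j)-1\Big)<0 .$$
Its size is below $K$, so $\mathrm{LP}(P)<K$.

Mixing an arbitrarily small amount of this rule into any feasible rule makes every constraint strict. Since $\ell_k$ depends only on the set and the bit, (4) gives $\mathrm{Risk}_0(\mu)\le\max_k\mathbb E\ell_k<0$ for the mixture. Proposition 1 completes the proof. □

*Proof of Corollary 1.* The rule $\{X\}$ has $\mathbb E\ell_k=\Delta/K$. If $\Delta<0$, then (4) and Proposition 1 give the first claim.

Let $\Delta>0$. Relabeling any run by $\sigma_k$ shows that $\sum_t\ell_k(C_t,R_t)\le B$ for each $k$. Consider the conditional mean of $\sum_k\ell_k$ for a set of size $m$.

- If $m=1$, it is at least $\Delta$, because every label has conditional probability at most $1-e$.
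- If $m\ne1$, it is at least $(1-\alpha)(K-m)^2e/(K-1)$, because every label has conditional probability at least $e/(K-1)$.

In both cases it is at least $\Delta(K-m)^2/(K-1)^2$. Hence $\sum_t\mathbb E(K-|C_t|)^2\le(K-1)^2KB/\Delta$, and Jensen's inequality gives the bound. □

### B.4 Prediction Set Size with $N$ Seeds

*Proof of Theorem 2.* Put $M=\ln N/\ln\frac1{1-\delta}$, so that $(1-\delta)^M=1/N$. We must show that the excess size is $(\kappa+o(1))M/N$. Note that $g_k\le1/\theta_k$, and put $H=\sum_k1/\theta_k$.

**Lower bound: a rarely separated pair.** Lemma 3(a) gives $V_{N,\delta}\ge\mathrm{OPT}$, which suffices if $\kappa=0$. Otherwise fix $0<a<\kappa$ and $\gamma\in(a/\kappa,1)$. Suppose a $\delta$-valid learner attains $\mathrm{OPT}+aM/N$. We derive a contradiction for all large $N$.

Take the joint rule of Lemma 3. Let $m_k$ be the number of seeds $i$ for which $Z_i$ flips $k$ at $X$. Apply (2) to each seed, using $d_{ik}(\mu)\le0$ and $\theta_k\le1$. This gives
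$$\mathbb E\sum_kg_k(X)m_k\le aM,\qquad d_{ik}(\mu)\ge-aM/N\quad\text{for all }i,k.\tag{5}$$

Let $E$ be the event that two distinct labels $j,k$ on the same side have $m_j+m_k<\gamma M$. Outside $E$, the weights $m_k/(\gamma M)$ are feasible in Lemma 2 on both sides. The integrand of $\kappa$ is at most $H$, so
$$aM\ge\gamma M\big(\kappa-H\,\mathbb P(E)\big),\qquad\text{that is,}\qquad\mathbb P(E)\ge c_0:=\frac{\kappa-a/\gamma}{H}>0 .$$

By positivity, choose $\beta>0$ with $\mathbb P(\min_lp_l(X)<\beta)\le c_0/2$. There are fewer than $K^2$ choices of a pair and a side. For one of them, the event
$$E'=\{j,k\text{ lie on that side},\ \ m_j+m_k<\gamma M,\ \ \min_lp_l(X)\ge\beta\}$$
has probability at least $c_0/(2K^2)$. Neither $c_0$ nor $\beta$ depends on $N$.

**Lower bound: fooling $r$ seeds.** A uniformly random set $I$ of $r$ seeds avoids $m<\gamma M$ specified seeds with probability
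$$\prod_{l=0}^{m-1}\Big(1-\frac r{N-l}\Big)\ge\big(1-\delta-O(M/N)\big)^{\gamma M}=(1-o(1))N^{-\gamma}.$$
So for some fixed $I$, with probability at least $c_1N^{-\gamma}$, the event $E'$ occurs and no seed of $I$ flips $j$ or $k$. Here $c_1>0$ does not depend on $N$.

- If the chosen side is $C^\star$, let $\mathcal Z_0$ be the tuples with $j,k\in z_i$ for all $i\in I$. Let $\sigma$ change the label $k$ to $j$ on $\mathcal Z_0$.
- Otherwise, let $\mathcal Z_0$ be the tuples with $j,k\notin z_i$ for all $i\in I$. Let $\sigma$ change the label $j$ to $k$ on $\mathcal Z_0$.

In both cases $\sigma$ changes nothing else, so it is invisible to $I$. Since $Y$ and $Z$ are independent given $X$, both $\mu(\mathcal Z_0\times\{j\})$ and $\mu(\mathcal Z_0\times\{k\})$ are at least $\beta c_1N^{-\gamma}$.

The first relabeling removes covered instances of $k$, and the second adds missed ones. By (5), every $i\in I$ has
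$$d_{ik}(\mu^\sigma)\ge-aM/N+\min\{\alpha,1-\alpha\}\,\beta c_1N^{-\gamma}.$$
Since $\gamma<1$, this is positive for large $N$, contradicting Lemma 3(b). Letting $a\uparrow\kappa$ proves the lower bound.

**Upper bound: the joint rule.** Given $x$, draw a base set $A$ from a rule specified below. Take minimizing weights $w_k\in\{0,\frac12,1\}$ from Lemma 2 on $A$ and on $\mathcal Y\setminus A$, and put $m_k=\lceil w_kM\rceil$.

Choose disjoint sets of seeds $S_1,\dots,S_K$ with $|S_k|=m_k$, uniformly at random. Set $Z_i=A\triangle\{k\}$ for $i\in S_k$, and $Z_i=A$ for all other seeds. We take $N$ so large that $K(M+1)<r$.

Fix $I$ with $|I|=r$. Call a tuple $z$ *resolved* if the indicator vectors of $z_i$ and $\mathcal Y\setminus z_i$, for $i\in I$, span $\mathbb R^K$.

If distinct labels $j,k$ are both in $A$ or both outside it, then $S_j\cup S_k$ is a uniform set of at least $M$ seeds. It avoids $I$ with probability at most $(1-r/N)^M\le1/N$. So with probability at least $1-K^2/N$, the set $I$ meets $S_k$ for all but at most one $k\in A$, and for all but at most one $k\notin A$.

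Some seed of $I$ also displays $A$, because $K(M+1)<r$. The span then contains the indicators of $A$ and its complement, and the unit vector of every $k$ with $S_k\cap I\ne\emptyset$. These vectors span $\mathbb R^K$, so $Z$ is resolved with probability at least $1-K^2/N$.

Suppose $O_i\nu=O_i\mu$ for all $i\in I$. Then $\nu(z,\cdot)=\mu(z,\cdot)$ at resolved tuples, and the two have equal total mass at every other tuple. For fixed $z$, the function of $y$ that defines $d_{ik}$ takes values in an interval of length at most $1$. Therefore
$$\mathrm{Risk}_0(\mu)\le\max_{i,k}d_{ik}(\mu)+K^2/N.\tag{6}$$

**Upper bound: calibrating the base set.** For $u\in(0,1)$, let $\theta_k(u)$ be the lower $u$-quantile of $p_k(X)$ given $Y=k$. Let $\rho_k^u(x)$ be the inclusion probability that thresholds $p_k(x)$ at $\theta_k(u)$, with a constant value on ties chosen to make the class-$k$ miscoverage exactly $u$. These probabilities are nonincreasing in $u$.

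Fix $0<\xi<\min\{\alpha,1-\alpha\}$. For $v\in[-1,1]^K$, include each $k$ in $A$ independently, given $x$, with probability
$$(1-|v_k|)\,\rho_k^\alpha(x)+|v_k|\,\rho_k^{\alpha+\xi\operatorname{sgn}v_k}(x).$$
The base set has deficit $v_k\xi\pi_k$. Given $(X,A)$, seed $i$ lies in $S_k$ with probability $m_k/N$. Thus
$$d_{ik}(\mu)=v_k\xi\pi_k+f_k(v),\qquad f_k(v)=\frac1N\,\mathbb E\big[p_k(X)\,(2\cdot\mathbb 1\{k\in A\}-1)\,m_k\big].$$

We have $|f_k|\le(M+1)/N$. The base sets at $v$ and at $0$ can be coupled to differ with probability at most $\|v\|_1$, so $|f_k(v)-f_k(0)|\le2\|v\|_1(M+1)/N$. Choose
$$v_k=-\frac{f_k(0)+2K^2/N}{\xi\pi_k}=O_\xi(M/N).$$
Then $d_{ik}(\mu)=-2K^2/N+O_\xi(M^2/N^2)$. By (6), $\mathrm{Risk}_0(\mu)<0$ for large $N$.

**Upper bound: the size.** The flip cost of seed $i$ in (2) is at most
$$\mathbb E\sum_{k\in A\triangle C^\star(X)}g_k(X)+\frac1N\,\mathbb E\sum_kg_k(X)m_k.\tag{7}$$

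At $v=0$, the sets $A$ and $C^\star(X)$ differ only in labels with $g_k=0$, and such labels do not affect $h_x$. By the coupling, the second term of (7) is $\kappa M/N+O_\xi(1/N)$.

For the first term, put $\omega(\xi)=\max_{k,\pm}|1/\theta_k(\alpha\pm\xi)-1/\theta_k|$. Wherever $\rho_k^{\alpha\pm\xi}\ne\rho_k^\alpha$, the value $p_k$ lies between the two thresholds, so $g_k\le\omega(\xi)p_k$. Monotonicity in $u$ gives $\mathbb E[p_k|\rho_k^{\alpha\pm\xi}-\rho_k^\alpha|]=\xi\pi_k$. The first term is therefore at most
$$\omega(\xi)\sum_k|v_k|\xi\pi_k\le K\omega(\xi)\,\frac{M+1+2K^2}{N}.$$

By (2), every seed has $s_i(\mu)\le\mathrm{OPT}+(\kappa+K\omega(\xi)+o(1))M/N$. Algorithm 1 attains this size by Proposition 1. Uniqueness of the quantiles gives $\omega(\xi)\to0$ as $\xi\to0$, which completes the proof. □

### B.5 Adaptive Streams

Adaptive validity extends to streams with private randomness, by conditioning on that randomness. Let $\Gamma_t$ be the set of seeds consistent with the first $t-1$ rounds. An adaptive stream can compute $\Gamma_t$, and the true seed always belongs to it.

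*Proof of Theorem 3(i), necessity.* Suppose a learner attains $\mathrm{OPT}(P)$ and has $N_T\le T^c$ along a subsequence, for a constant $c$. We work along that subsequence.

**The i.i.d. stream.** Define
$$W=\sum_t\sum_{l\in C_t\triangle C^\star(X_t)}g_l(X_t),\qquad\bar D_l=\sum_tp_l(X_t)\big(\mathbb 1\{l\notin C_t\}-\alpha\big).$$
The difference $D_l-\bar D_l$ is a sum of bounded martingale differences, so $\bar D_l\le o_{\mathbb P}(T)$. Summing (1) over $t$ gives $W-\sum_l\bar D_l/\theta_l\le o_{\mathbb P}(T)$. Since $W\ge0$,
$$W=o_{\mathbb P}(T)\qquad\text{and}\qquad\bar D_l=o_{\mathbb P}(T)\ \text{ for every }l.\tag{8}$$
Both quantities depend only on the transcript $(X_t,C_t,R_t)_t$.

**The attack.** Since $\kappa>0$, there are distinct labels $j,k$, a side (inside or outside), and $\beta>0$ such that
$$G=\{x:\ j,k\text{ lie on that side of }C^\star(x),\ \ g_j(x),g_k(x)\ge\beta,\ \ \min_lp_l(x)\ge\beta\}$$
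has positive probability.

Draw $(X_t,Y_t)$ i.i.d. from $P$ and present $X_t$. Let $\hat C_t$ be a set that the largest number of seeds in $\Gamma_t$ would display. Call the round *predictable* if at least a $1-T^{-1/2}$ fraction of them would display it. Call it a *surprise* if it is predictable and $C_t\ne\hat C_t$.

A surprise multiplies $|\Gamma_t|$ by at most $T^{-1/2}$, and an unpredictable round multiplies it by at most $1-T^{-1/2}$. So every run has at most $2c$ surprises and at most $c\sqrt T\ln T$ unpredictable rounds.

The attack relabels when the round is predictable, $X_t\in G$, and $\hat C_t$ flips neither $j$ nor $k$. It then changes $k$ to $j$ in the inside case, and $j$ to $k$ in the outside case. Otherwise it uses $y_t=Y_t$.

**Change of measure.** Given the seed, the past transcript and $X_t$, the attack changes the law of $R_t$ only at a surprise with $X_t\in G$. There, every possible value of the bit has probability at least $\beta$ under $P$. The likelihood ratio of the seed and transcript, under the attack relative to the i.i.d. stream, is thus at most $\beta^{-2c}$. Hence (8) also holds under the attack.

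Under the attack, the class-$k$ deficit computed from the original labels $Y_t$ is still $\bar D_k+o_{\mathbb P}(T)=o_{\mathbb P}(T)$. Among rounds with $X_t\in G$, at most $W/\beta$ display a set that flips $j$ or $k$. So in all but $o_{\mathbb P}(T)$ of the rounds with $X_t\in G$, the attack relabels and $C_t=\hat C_t$.

It follows that $D_k/T$ converges in probability to $\alpha\,\mathbb P(X\in G,Y=k)$ in the inside case, and to $(1-\alpha)\,\mathbb P(X\in G,Y=j)$ in the outside case. Both limits are positive, so the learner is not adaptively $\delta$-valid for any $\delta<1$. □

*Proof of Theorem 3(i), sufficiency.* Since $b_T/\log T\to\infty$, we can choose integers $J=J_T\to\infty$ with $J\le\sqrt T$ and $2^{b_T}\ge T(KT+1)^{2J}$ for large $T$. Put $\zeta=J^{-1/4}$.

**The learner.** Run steps 1 and 2 of Algorithm 1 with $N=1$ and $n=\lceil\sqrt T\rceil$, replacing the risk condition by $\max_kd_{1k}(\hat\mu_F)\le0$. If no plan is selected, all deficits are at most $Kn$. Otherwise, let $z_t$ be the set that step 3 prescribes in round $t$.

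Independently in each remaining round, *probe* each class $k$ with probability $J/(KT)$, these $K$ events being disjoint. A probe of $k$ displays $\{k\}$, and any other round displays $z_t$. Over these rounds, define the running sums
$$D_k'=\sum_t\mathbb 1\{y_t=k\}\big(\mathbb 1\{k\notin z_t\}-\alpha\big),\qquad\hat D_k=\frac{KT}J\sum_{t\text{ probes }k}R_t\big(\mathbb 1\{k\notin z_t\}-\alpha\big).$$
Once some $\hat D_k$ exceeds $(\zeta+\eta)T$, stop both sums and display $\mathcal Y$ in all later rounds.

**Validity.** On every adaptive stream, $\hat D_k-D_k'$ is a martingale with variance at most $KT^2/J$. By Doob's inequality, it stays within $\pm\zeta T$ for all $k$, except with probability $K^2J^{-1/2}$. By Chebyshev's inequality, there are at most $2J$ probes, except with probability $1/J$. On these two events,
$$\max_kD_k\le Kn+2J+1+(2\zeta+\eta)T=o(T).$$

**Size.** Mixing the oracle with a small amount of the full set makes every deficit strictly negative. The approximation argument in Section B.2 then shows that, on an i.i.d. stream, a plan of size at most $\mathrm{OPT}+o_{\mathbb P}(1)$ is selected with probability tending to one.

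Under (3), the running sums satisfy $D_k'\le\max\{n,\eta T\}=\eta T$ for large $T$. So with probability tending to one the learner never switches to $\mathcal Y$. It therefore attains $\mathrm{OPT}(P)$.

**Random bits.** There are at most $(KT+1)^{2J}$ probe schedules with at most $2J$ probes. Condition on this set and round the probabilities to multiples of $2^{-b_T}$. This changes the law of the schedule by at most $1/J+1/T$ in total variation. All probabilities above thus change by $o(1)$, uniformly over streams. The failure probability is then at most $\delta$ for large $T$, and we take $B_T=T$ at the finitely many other horizons. □

*Proof of Theorem 3(ii).* Suppose the learner attains $s$. Fix $k$ and draw an i.i.d. base stream. Consider the adaptive stream that applies $\sigma_k$ whenever all seeds in $\Gamma_t$ would display the same set, and otherwise keeps the base label. It produces the same transcript as the base stream.

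Each round of disagreement removes a seed from $\Gamma_t$, so there are fewer than $N_T$ such rounds. The adaptive stream therefore has $D_k\ge\sum_t\ell_k(C_t,R_t)-N_T$. By validity and a union bound over $k$, the i.i.d. run satisfies
$$\max_k\sum_t\ell_k(C_t,R_t)\le B_T+N_T=o(T)$$
with probability at least $1-K\delta>0$.

Repeat the limit argument of Lemma 3 for the single sequence of displayed sets $C_t$, choosing the realizations inside this event. It gives a rule with $\mathbb E|C|\le s$ and $\mathbb E\ell_k\le0$ for all $k$. Hence $s\ge\mathrm{LP}(P)$. □
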